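# On DeepSeekMoE: How Many Routed Experts Is a Shared Expert Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSeekMoE keeps a few shared experts outside its router. We ask how many experts a mixture without shared experts needs in order to reproduce the same conditional density. We answer this for the Gaussian DeepSeekMoE model with $s$ shared experts, $k$ routed experts, Gaussian inputs, and orthogonal gating slopes of norm about $\beta\sqrt{2\log k}$. Under Top-$K$ softmax gating with $K\ge2$, and with the same number of active experts, total variation error $\epsilon$ requires $\Theta(k^K\epsilon^{-(K-1)/2})$ experts, even when $s=1$. Under dense softmax gating, the answer jumps from about $k$ to about $(s+1)k$ at $\beta=1$, the freezing point of the random energy model. Normalized sigmoid gating removes both effects. In the sparse case $k+s$ experts suffice, provided no shared weight is too small. In the dense case about $3k/2$ are necessary and sufficient, for every $s$ and $\beta$. The lower bounds hold for all affine routers, with no bound on their parameters.

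## 1 Introduction

A mixture of experts (MoE) combines several predictors using weights computed from the input by a router [4]. Its sparse version evaluates only the highest-scoring experts [5]. DeepSeekMoE [2] adds *shared experts*, which bypass the router and are always active. DeepSeek-V3 [3] also replaces the softmax gate by a normalized sigmoid gate.

Nguyen et al. [1] turned this architecture into a conditional density model and studied how fast its experts can be estimated. Their experiments make a different comparison. They set two shared experts plus Top-6 routing over 64 experts against a vanilla MoE with Top-8 routing over 66 experts, so that both models have the same total and active budgets. This raises a question that estimation rates within one model do not address. *Can the vanilla model learn to treat some of its experts as shared? If not, how much wider must it be?*

In the model of [1], a shared expert has constant weight. To give an expert constant weight, a router has to imitate its own normalizing constant. We determine how many experts this imitation takes.

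**Contributions.** Table 1 summarizes the results.

*(1) An exponential separation under sparse softmax gating.* With $K+s$ active experts, a vanilla MoE needs $\Theta(k^K\epsilon^{-(K-1)/2})$ experts to match a DeepSeekMoE that has only $k+s$. Both exponents are exact (Section 3.1).

*(2) A phase transition under dense softmax gating.* A shared expert can be replaced by one routed expert when $\beta\le1$. It takes $(1-o(1))k$ routed experts as soon as $\beta>1$ (Section 3.2).

*(3) The two ingredients of DeepSeekMoE overlap.* Under normalized sigmoid gating, shared experts are cheap to replace. In the dense case we find the exact asymptotic cost, which is $k/2$ extra experts for the entire shared block (Section 4).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=1/(1+e^{-u})$. The Gaussian density with mean $m$ and variance $\nu$ is $\pi(\cdot|m,\nu)$, total variation distance is $V$, and the standard Gaussian measure on $\mathbb R^d$ is $\mu$. The number $t=t_k$ is defined by $\mathbb P(N(0,1)>t)=1/k$, so $t^2=(2+o(1))\log k$.

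**Table 1.** Number of experts a vanilla MoE needs, for large $k$ and small $\epsilon$. The starred entry assumes $\min_l\omega_l\ge1/K$, where the $\omega_l$ are the shared weights.

| | Softmax | Normalized sigmoid |
|---|---|---|
| Sparse, $K+s$ active | $\Theta(k^K\epsilon^{-(K-1)/2})$ | $\approx k$ (*) |
| Dense, $\beta\le1$ | $\approx k$ | $\approx 3k/2$ |
| Dense, $\beta>1$ | $\approx(s+1)k$ | $\approx 3k/2$ |

## 2 Related Work

On the statistical side, [6] gives estimation rates for Top-$K$ softmax MoE, and [1] treats models with shared experts. Zhang and Zhang [7] determine the Ho–Nguyen exponent that enters such rates. They also note that synchronized replication of experts can preserve a conditional density, and our exact construction in Theorem 2 is an elementary identity of this kind. He et al. [8] compare shared-routed and purely routed representations with the routing partition and the regional learning rules held fixed. Su et al. [9] interpret a shared expert as a reparameterization that protects the router from a global bias. To our knowledge, no earlier work bounds from below, over all routers, the number of experts needed to dispense with shared experts.

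On the approximation side, the closest result is the granularity separation of Boix-Adserà and Rigollet [10]. For equally weighted experts, they show that a model with far fewer possible active sets cannot approximate one with many. That criterion does not apply here, because the vanilla model already has more active sets at equal width: $\binom{k+s}{K+s}>\binom kK$. Our obstruction comes from the weights. Like [10], we use the principle that conditioning a Gaussian on a fairly large set affects few directions. The exponent $(K-1)/2$ is the classical one from polyhedral approximation [15].

The softmax normalizer below is the partition function of the random energy model [11]. Its concentration for $\beta\le1$, and the failure of concentration for $\beta>1$, are known [12]. What is new is the sharp number of experts required in the frozen phase. Related lower bounds for Gaussian maxima and polytopes appear in [13, 14]. In particular, Nadimpalli [14] shows that approximating a cube in Gaussian measure takes linearly many halfspaces.

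## 3 On Softmax Gating

We first set up the problem for both gates.

**Problem setting.** Let $\psi=\exp$ for softmax gating and $\psi=\sigma$ for normalized sigmoid gating. We consider the DeepSeekMoE density of [1] with orthogonal gating slopes of equal norm and no gating biases. After a rotation, it is
$$
f_*(y|x)=\sum_{a=1}^{k+s}p_a(x)\,\pi(y|h(x,\eta_a^*),\nu_a^*),
$$
where, for $j\in[k]$ and $l\in[s]$,
$$
p_j(x)=\frac12\,\frac{\psi(\beta t x_j)\mathbf 1\{j\in S(x)\}}{\sum_{j'\in S(x)}\psi(\beta t x_{j'})},
\qquad p_{k+l}(x)=\frac{\omega_l}{2}.
$$
In the *dense* case, $S(x)=[k]$. In the *sparse* case, $S(x)$ indexes the $K$ largest of $x_1,\dots,x_k$. Ties are always broken by index.

**Vanilla MoE.** A vanilla model with $N$ experts has arbitrary affine logits $\ell_1,\dots,\ell_N$ and density
$$
f(y|x)=\sum_{i=1}^N\gamma_i(x)\,\pi(y|h(x,\eta_i),\nu_i),
\qquad
\gamma_i(x)=\frac{\psi(\ell_i(x))\mathbf 1\{i\in\mathcal A(x)\}}{\sum_{i'\in\mathcal A(x)}\psi(\ell_{i'}(x))}.
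$$
In the dense case, $\mathcal A(x)=[N]$. In the sparse case, $\mathcal A(x)$ indexes the $K+s$ largest logits (all of them if $N<K+s$).

**Universal assumptions.**

*(A.1) The input is $X\sim N(0,I_d)$, where $d\ge k$ is arbitrary.*

*(A.2) The quantities $s\ge1$, $K\ge2$, $\beta>0$, and the positive weights $\omega_l$ with sum one, are fixed as $k\to\infty$.*

*(A.3) The expert function $h(x,\eta)$ is real-analytic in $x$ and continuous in $\eta$, which ranges over a compact set. The family contains at least $k+s$ distinct functions. Variances are arbitrary positive numbers.*

Linear experts and GELU networks satisfy (A.3).

**Definition 1 (Replacement width).** Let
$$
\mathcal E_k(N)=\sup_{(\eta_a^*,\nu_a^*)_a}\ \inf_f\ \mathbb E_X\big[V(f(\cdot|X),f_*(\cdot|X))\big],
$$
where $f$ ranges over vanilla models with at most $N$ experts. The *replacement width* is $N_k(\epsilon)=\min\{N:\mathcal E_k(N)\le\epsilon\}$.

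**Routing loss.** A *labelled router* is a vanilla router together with a label $a(i)\in[k+s]$ for each expert. Put
$$
\Gamma_a(x)=\sum_{i:a(i)=a}\gamma_i(x),\qquad
\Delta(x)=\frac12\sum_a|\Gamma_a(x)-p_a(x)|.
$$

**Proposition 1.** *The error $\mathcal E_k(N)$ equals the infimum of $\mathbb E\Delta(X)$ over labelled routers with at most $N$ experts.*

The proof is in Appendix C.1. It shows that the supremum in Definition 1 is approached by any distinct mean functions as the noise variance tends to zero.

By symmetry, $\mathbb Ep_j(X)=1/(2k)$ for $j\in[k]$. Consequently,
$$
\#\{j\in[k]:\text{no expert has label }j\}\le 2k\,\mathbb E\Delta(X), \tag{1}
$$
and $N_k(\epsilon)\ge(1-2\epsilon)k$ in every setting.

**Technical challenges.** The vanilla router need not resemble the true one. It may copy routed experts, use arbitrarily large slopes in unrelated directions, and behave arbitrarily on a set of small probability. The dimension also grows with $k$. Taylor expansion around the true parameters is therefore unavailable, and we rely on convexity and Gaussian geometry instead.

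### 3.1 Sparse Gating

**Theorem 1.** *Consider sparse softmax gating. There are constants $c,C,\epsilon_0>0$, depending only on $K$, $\beta$ and $(\omega_l)$, such that the following hold for every $\epsilon\in(0,\epsilon_0]$ and all sufficiently large $k$.*

*(a) The replacement width satisfies*
$$
c\,k^K\epsilon^{-(K-1)/2}\le N_k(\epsilon)\le C\,k^K\epsilon^{-(K-1)/2}.
$$

*(b) Suppose the vanilla model may select its $K+s$ active experts using a second family of affine scores, unrelated to the logits that weight them. It still needs at least $c\,k^{K/2}\epsilon^{-(K-1)/4}$ experts.*

The proof is in Appendix B.1. We make three comments.

*(i) An error floor.* If the vanilla model has $o(k^K)$ experts, its worst-case error eventually exceeds $\epsilon_0$. No estimator and no amount of data can remove this error. The DeepSeekMoE class contains the truth with $k+s$ experts.

*(ii) The mechanism.* The sum of the largest $K+s$ affine logits is convex. Matching a constant shared weight forces this sum, after subtraction of an affine function, to approximate $\sum_{j\in S(x)}\log p_j(x)$. That function is strictly concave in the differences of the selected logits. Each copy of the shared expert can therefore serve only a small part of a bounded number of the $\binom kK$ routing regions.

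*(iii) Other selection rules and budgets.* Part (b) covers the convention of [1, 6], in which biases affect the weights but not the selection. The equal active budget is essential. For $s=1$, a vanilla model with $2K$ active experts is exact with $2k$ experts: duplicate each logit and give one copy to the shared expert.

### 3.2 Dense Gating

**Theorem 2.** *Consider dense softmax gating.*

*(a) If $\beta\le1$, then for every $\epsilon>0$ we have $N_k(\epsilon)\le k+s$ for all sufficiently large $k$.*

*(b) If $\beta>1$, then for every $\delta>0$ there is $\epsilon>0$ such that, for all sufficiently large $k$,*
$$
(s+1-\delta)k\le N_k(\epsilon)\le N_k(0)\le(s+1)k.
$$

The proof is in Appendix B.2. For $\beta\le1$, the softmax normalizer is nearly deterministic, so a constant logit already behaves like a shared expert. For $\beta>1$, the normalizer is dominated by a few experts that change with the input. Copying every shared expert once per routed expert is then asymptotically optimal, even among approximate solutions.

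## 4 On Normalized Sigmoid Gating

We keep the setting of Section 3, with $\psi=\sigma$ in both the true and the vanilla model.

### 4.1 Sparse Gating

**Proposition 2.** *Consider sparse normalized sigmoid gating, and suppose that $\omega_l\ge1/K$ for all $l$. For every $\epsilon>0$, we have $N_k(\epsilon)\le k+s$ for all sufficiently large $k$.*

The proof is in Appendix C.2. The hypothesis holds for equal shared weights when $s\le K$, as with the budget $s=2$, $K=6$ of [1]. The contrast with Theorem 1 is due to saturation. The selected sigmoid scores are all close to one, so the normalizer is nearly constant.

### 4.2 Dense Gating

**Theorem 3.** *Consider dense normalized sigmoid gating, with any $\beta>0$. For every $\delta>0$, all sufficiently small $\epsilon>0$, and all sufficiently large $k$,*
$$
\left(\tfrac32-\delta\right)k\le N_k(\epsilon)\le\tfrac32k+s.
$$

The proof is in Appendix B.3. Here the normalizer concentrates at $k/2$, so there is no phase transition. However, each sigmoid score is less than one, and the routed scores cannot be scaled down together. The shared block therefore needs about $k/2$ experts to supply its half of the mass.

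## 5 Discussion

The representational value of a shared expert depends strongly on the gate. It is worth of order $k^K$ routed experts under sparse softmax gating, and either one or about $k$ under dense softmax gating. Under sparse normalized sigmoid gating it can be worth just one. In this sense, the two features studied in [1] are partly substitutes for each other.

These results concern the mixture density of [1] rather than the additive layer of a transformer, and they make no claim about training. They assume Gaussian inputs and an orthogonal router, whereas [1] works with bounded inputs. The constants in Theorem 1 deteriorate with $K$ and have not been optimized. Two questions remain open: the exact exponent in Theorem 1(b), and the replacement width for $s=1$ when the active budget lies strictly between $K+1$ and $2K$.

# Appendices

## A Gaussian Preliminaries

Put $z_j=z_j(x)=t(x_j-t)$ for $j\in[k]$. The softmax weights are unchanged when $\beta tx_j$ is replaced by $\beta z_j$. By Mills' ratio, $z_j(X)$ has density
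$$
q_k(u)=\frac{1+o(1)}{k}\,e^{-u-u^2/(2t^2)}, \tag{2}
$$
where the $o(1)$ does not depend on $u$. We use four standard facts.

**(F1) Log-concavity** [16]. For $\theta\in(0,1)$,
$$
\mu((1-\theta)A+\theta A')\ge\mu(A)^{1-\theta}\mu(A')^\theta .
$$
We apply this only to analytic sets, whose Minkowski sums are measurable.

**(F2) Convex conditioning.** Let $\mathcal C$ be convex with $\mu(\mathcal C)>0$, and let $m=\mathbb E[X|X\in\mathcal C]$. For every unit vector $v$ and every $r\ge0$,
$$
\|m\|^2\le2\log\frac1{\mu(\mathcal C)},\qquad
\mathbb P\big(v^\top(X-m)\ge r\,\big|\,X\in\mathcal C\big)\le e^{-r^2/2}.
$$
The first bound is Jensen's inequality for $e^{m^\top X}$. For the second, the Brascamp–Lieb inequality [16] gives $\operatorname{Var}(v^\top X)\le1$ under every exponential tilt of $\mu(\cdot|\mathcal C)$, and Chernoff's bound applies.

**(F3) Extremes** [18]. The $K$ largest $z_j(X)$ converge jointly in law to $(-\log T_1,\dots,-\log T_K)$, where the $T_i$ are the arrival times of a unit-rate Poisson process.

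**(F4) Quantization** [17, Theorem 6.2]. If $Y\in\mathbb R^r$ has a finite third moment, then for each $M$ there is a set $Q$ of at most $M$ points with $\mathbb E\min_{q\in Q}\|Y-q\|^2\le C_YM^{-2/r}$.

## B Proof of Main Results

By Proposition 1, it suffices throughout to consider labelled routers.

### B.1 Proof of Theorem 1

**Proof overview.** We first bound from below the size of a family of convex sets with a certain midpoint property. We then extract such a family from any accurate router. Finally, we give the matching construction.

For $S\subset[k]$ with $|S|=K$, define
$$
\begin{aligned}
W_S&=\{z_j\in[4,5]\text{ for }j\in S,\quad z_j\in[-2t^2,0]\text{ for }j\notin S\},\\
W_S^+&=\{z_j\in[1,5]\text{ for }j\in S,\quad z_j<1\text{ for }j\notin S\}.
\end{aligned}
$$
The sets $W_S^+\supset W_S$ are convex and pairwise disjoint, and $S(x)=S$ on $W_S^+$. Let $W=\bigcup_SW_S$. By (2), there is $w=w(K)>0$ such that, for large $k$,
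$$
\mu(W)=\binom kK\Big(\int_4^5q_k\Big)^K(1-2/k)^{k-K}\ge w.
$$
Put $b_0=w/(20K)$.

**Lemma 1.** *Fix $\delta\in(0,1/8]$. Let $\mathcal B$ be a Borel set with $\mu(\mathcal B)\le b_0$, and let $M$ disjoint convex Borel sets, called cells, cover $W\setminus\mathcal B$. Assume the following for every cell $\mathcal C$ and every $S$.*

*(H) If $x,x'\in(\mathcal C\cap W_S^+)\setminus\mathcal B$, and for some $j,j'\in S$ the values of $z_j-z_{j'}$ at $x$ and $x'$ differ by more than $\delta$, then $(x+x')/2\in\mathcal B$.*

*Then $M\ge c_Kk^K\delta^{-(K-1)}$ for all $k\ge k_0(K,\delta)$.*

*Proof.* We may assume $M\le k^{K+1/2}$. For a pair $(\mathcal C,S)$, put
$$
\alpha=\mu((\mathcal C\cap W_S)\setminus\mathcal B),\qquad
\alpha'=\mu(\mathcal C\cap W_S^+\cap\mathcal B).
$$
Call the pair *clean* if $\alpha>8K\alpha'$ and $\alpha\ge k^{-3K}$. Summing over all pairs gives $\sum\alpha\ge w-b_0$ and $\sum\alpha'\le b_0$. Hence, for large $k$,
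$$
\sum_{\text{clean pairs}}\alpha\ge w-b_0-8Kb_0-Mk^{-2K}\ge w/2. \tag{3}
$$

**Stage 1: Clean pairs have small mass.** Fix a clean pair and $j_0\in S$, and let $A=(\mathcal C\cap W_S)\setminus\mathcal B$. For $j\in S\setminus\{j_0\}$, consider the $1/(4K)$ and $1-1/(4K)$ quantiles of $z_j-z_{j_0}$ under $\mu(\cdot|A)$.

Suppose they differ by more than $\delta$. By (H), all midpoints between the two tails then lie in $\mathcal C\cap W_S^+\cap\mathcal B$. So (F1) gives $\alpha'\ge\alpha/(4K)$, contradicting cleanness.

Remove both tails for each $j$. This leaves a set $A_0\subset A$ with $\mu(A_0)\ge\alpha/2$, on which each $z_j-z_{j_0}$ stays in an interval of length $\delta$. Since $q_k\le1/k$ on $[4,5]$,
$$
\alpha\le2k^{-K}\delta^{K-1}. \tag{4}
$$

**Stage 2: Within a cell, each index belongs to few clean sets.** Let $(\mathcal C,S)$ be clean and let $j\in S$. The set $H=\mathcal C\cap W\cap\{z_j\ge4\}$ depends only on $\mathcal C$ and $j$, and $\mu(H)\ge\alpha\ge k^{-3K}$. We claim that
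$$
\mu(x_{j'}>t/2\mid H)\ge\tfrac12\qquad\text{for every }j'\in S\setminus\{j\}. \tag{5}
$$

Otherwise $H'=H\cap\{x_{j'}\le t/2\}$ has measure at least $\alpha/2$. Put $\theta=t^{-2}$ and $A_1=(1-\theta)A_0+\theta H'$. Then $A_1\subset\mathcal C$, and $\mu(A_1)\ge\alpha/2$ by (F1).

Every $z$-coordinate on $H'$ lies in $[-2t^2,5]$. On $A_1$, the coordinates in $S$ therefore lie in $[2-4\theta,5]$, and the others are at most $5\theta$. Thus $A_1\subset W_S^+$, and $\mu(A_1\setminus\mathcal B)\ge\alpha/2-\alpha'\ge\alpha/4$.

The function $g=z_j-z_{j'}$ is at least $t^2/2$ on $H'$. On $A_0$, it stays in a subinterval of $[-1,1]$ of length $2\delta$. Once $\theta<1/8$, it follows that
$$
\inf_{A_1}g\ge\sup_{A_0}g-2\delta-\theta+\tfrac12>\sup_{A_0}g+\delta.
$$
Applying (H) and (F1) to $A_0$ and $A_1\setminus\mathcal B$ gives $\alpha'\ge\alpha/4$. This contradiction proves (5).

Next, fewer than $100K$ indices $j'$ can satisfy the inequality in (5). If $100K$ of them did, then with probability at least $1/3$ given $H$, at least $25K$ of those coordinates would exceed $t/2$. This would imply
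$$
\tfrac13k^{-3K}\le2^{100K}e^{-25Kt^2/8}=k^{-25K/4+o(1)},
$$
which fails for large $k$. Hence, for a given cell, each index belongs to at most $D=(100K)^{K-1}$ clean sets.

**Stage 3: Summation.** Let $\mathcal C$ be a cell that has a clean pair, and let $m$ be its Gaussian barycenter. By (F2), $\|m\|^2\le6K\log k\le4Kt^2$. So at most $400K$ indices satisfy $m_j\ge t/10$, and at most $400KD$ clean sets contain such an index.

The cell has at most $kD$ other clean sets. For each of them, $K^{-1/2}\sum_{j\in S}(x_j-m_j)\ge0.9\sqrt K\,t$ on $W_S$. Since $K\ge2$, (F2) gives
$$
\alpha\le\mu(\mathcal C)\,k^{-0.81K+o(1)}\le\mu(\mathcal C)\,k^{-3/2}.
$$
Summing over cells and using (3) and (4), we obtain
$$
w/2\le800KD\,M\,k^{-K}\delta^{K-1}+Dk^{-1/2}.
$$
The lemma follows. $\square$

**Proof of the lower bounds.** For $v\in\mathbb R^K$, let $\Lambda(v)=\log\sum_je^{\beta v_j}$. With $r_j=e^{\beta v_j-\Lambda(v)}$,
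$$
u^\top\nabla^2\Lambda(v)\,u=\beta^2\sum_{j<j'}r_jr_{j'}(u_j-u_{j'})^2\le\beta^2\|u\|^2. \tag{6}
$$

Take a labelled router with $N$ experts and $\mathbb E\Delta\le2\epsilon$. Let $\mathcal B=\{\Delta>2\epsilon/b_0\}$, so that $\mu(\mathcal B)\le b_0$.

On $W_S^+$, the $K+s$ nonzero true weights are bounded below by a constant. For small $\epsilon$, the corresponding labels therefore satisfy
$$
\log\Gamma_a=\log p_a+O(\epsilon)\qquad\text{on }W_S^+\setminus\mathcal B. \tag{7}
$$
At most $K+s$ experts are active. So each of these labels has exactly one active expert, namely the highest-ranked expert carrying that label.

Let $\mathcal C_i$ be the set where expert $i$ ranks first among the experts with its label. It is an intersection of halfspaces, hence convex.

For part (a), take as cells the $\mathcal C_i$ with $a(i)=k+1$. There are at most $N$ of them. The function
$$
F_i(x)=\sum_{i'\in\mathcal A(x)}\ell_{i'}(x)-(K+s)\ell_i(x)
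$$
is convex on $\mathbb R^d$, because its first term is a maximum of affine functions. By (7), on $(\mathcal C_i\cap W_S^+)\setminus\mathcal B$,
$$
F_i=\text{const}+\beta\sum_{j\in S}z_j-K\Lambda(z_S)+O(\epsilon).
$$

For part (b), ranks refer to the selection scores. Take as cells the sets
$$
\mathcal C_i\cap\mathcal C_{i'}\cap\{x_j\text{ ranks first among }x_1,\dots,x_k\},
$$
where $a(i)=k+1$ and $a(i')=j\in[k]$. These are at most $N^2$ disjoint convex sets, and they cover $W\setminus\mathcal B$. On the part of such a cell in $W_S^+\setminus\mathcal B$, we have $j\in S$, and (7) gives
$$
\ell_{i'}-\ell_i=\text{const}+\beta z_j-\Lambda(z_S)+O(\epsilon).
$$

In both cases, $\Lambda(z_S)$ is within $O(\epsilon)$ of a concave function on $(\mathcal C\cap W_S^+)\setminus\mathcal B$. If two points and their midpoint all belong to this set, then
$$
\tfrac12\Lambda(z_S)+\tfrac12\Lambda(z_S')-\Lambda\big(\tfrac12(z_S+z_S')\big)\le O(\epsilon).
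$$
On $[1,5]^K$ the weights $r_j$ in (6) are bounded below. The left side is therefore at least $c\delta^2$ when the two points are separated as in (H). So (H) holds with $\delta=C'\sqrt\epsilon$ for a large constant $C'$. Lemma 1, with $M\le N$ or $M\le N^2$, gives the two lower bounds.

**Proof of the upper bound.** Let $\Pi$ be the projection of $\mathbb R^K$ onto $\mathbf 1^\perp$, and list $z_S$ in increasing order of index. By (F3) and exchangeability, $\Pi z_{S(X)}$ converges in law to a vector $Y\in\mathbf 1^\perp$ with all moments finite. By (F4), choose $Q\subset\mathbf 1^\perp$ with
$$
|Q|\le C\epsilon^{-(K-1)/2},\qquad \beta^2\,\mathbb E\min_{q\in Q}\|Y-q\|^2\le\epsilon/2.
$$
Let $T_q$ be the tangent affine function of $\Lambda$ at $q$. The difference $\Lambda-T_q$ is invariant under translation along $\mathbf 1$. Hence (6) gives $0\le\Lambda(v)-T_q(v)\le\beta^2\|\Pi v-q\|^2$.

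For each pair $(S,q)$, create a group of $K+s$ experts with the common offset
$$
G_{S,q}=R^2\sum_{j\in S}z_j+R\big(q^\top z_S-\|q\|^2/2\big).
$$
For $j\in S$, the group has an expert with label $j$ and logit $G_{S,q}+\beta z_j$. For $l\in[s]$, it has one with label $k+l$ and logit $G_{S,q}+\log\omega_l+T_q(z_S)$.

For almost every $x$ and all large $R$, the active experts form exactly one group. It has $S=S(x)$, and $q$ is the point of $Q$ nearest to $\Pi z_S$. The proportions within the shared block and within the routed block are then exact, so
$$
\Delta=\big|\sigma(T_q(z_S)-\Lambda(z_S))-\tfrac12\big|\le\min\{1,\beta^2\|\Pi z_S-q\|^2\}.
$$
Let $R\to\infty$ and then $k\to\infty$. We obtain $\mathcal E_k\big((K+s)\binom kK|Q|\big)\le\epsilon$ for large $k$. $\square$

### B.2 Proof of Theorem 2

**Proof of the upper bounds.** Give label $j$ one expert with logit $\beta z_j$. Give label $k+l$ the $k$ logits $\beta z_j+\log\omega_l$, $j\in[k]$. Then $\Delta=0$, so $N_k(0)\le(s+1)k$.

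Now let $\beta\le1$. By (2),
$$
a_k:=k\,\mathbb E[e^{\beta z_1}\mathbf 1\{z_1\le0\}]=(1+o(1))\int_{-\infty}^0e^{(\beta-1)u-u^2/(2t^2)}du\to\infty.
$$
The sum of $e^{\beta z_j}$ over indices with $z_j\le0$ has mean $a_k$ and variance at most $a_k$. The remaining sum is $O_P(1)$, because its expected number of terms is one and $\max_jz_j=O_P(1)$. Thus $\sum_je^{\beta z_j}/a_k\to1$ in probability. Giving label $k+l$ the single constant logit $\log(\omega_la_k)$ proves part (a).

**Proof overview for the lower bound.** We first reduce to approximating the normalizer by an *exponential sum*, meaning a function $\sum_i\exp(v_i^\top x+c_i)$. We then show that almost every coordinate needs a term of its own. This uses two lemmas, proved in Appendices C.3 and C.4. Fix $1<\beta'<\beta$.

**Lemma 2.** *There is $\zeta>0$ such that, for all large $k$, every exponential sum $A$ with at most $k$ terms, all satisfying $\|v_i\|\ge\beta't$, has $\mathbb P(|A(X)-1|>\zeta)\ge\zeta$.*

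**Lemma 3.** *For all $M,\zeta>0$ there is $\zeta'>0$ with the following property. If $\rho$ is a finitely supported positive measure on $\mathbb R$, $b\in[0,M]$, and*
$$
\int_0^1\min\Big\{1,\Big|\int e^{\lambda u}\rho(d\lambda)-b-e^{\beta u}\Big|\Big\}\,du\le\zeta',
$$
*then $|\rho((\beta',\infty))-1|\le\zeta$.*

Suppose the lower bound fails. Along a sequence $k\to\infty$, there are then labelled routers with $\mathbb E\Delta\to0$ and $N\le(s+1-\delta)k$. By (1), the routed labels use at least $k-o(k)$ experts. Along a subsequence, some fixed shared label $k+l$ therefore has $m\le(1-\delta')k$ experts, where $\delta'>0$. We will show that $m\ge k-o(k)$.

**Stage 1: Two consequences of (2).** For $T\subset[k]$, $u\in\mathbb R$ and large $k$,
$$
\mathbb P\Big(\max_{j\in T}z_j>u\Big)\le\frac{2|T|}ke^{-u},\qquad
\mathbb E\sum_{j\in T}e^{\beta z_j}\mathbf 1\{z_j\le u\}\le\frac{2|T|}k\frac{e^{(\beta-1)u}}{\beta-1}. \tag{8}
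$$
So $\sum_{j\in T}e^{\beta z_j}$ is $O_P(1)$, and it is $o_P(1)$ when $|T|=o(k)$.

Let $x^{j,u}$ denote $x$ with its $j$th coordinate replaced by $t+u/t$. Let $J$ be uniform on $[k']$, where $k'\in\{k-1,k\}$, and let $U$ be uniform on $[0,1]$, with $X,J,U$ independent. The density of $X^{J,U}$ with respect to $\mu$ is
$$
\frac1{k'}\sum_{j\le k'}\frac{\mathbf 1\{z_j\in[0,1]\}}{q_k(z_j)}\le C\,\#\{j:z_j\in[0,1]\},
$$
which is bounded in $L^2(\mu)$. By the Cauchy–Schwarz inequality, any measurable functions $g_k$ satisfy
$$
g_k(X)=o_P(1)\quad\Longrightarrow\quad g_k(X^{J,U})=o_P(1). \tag{9}
$$

**Stage 2: Reduction to one exponential sum.** By (9), $\mathbb E\Delta(X^{J,U})\to0$. At least half of the routed labels have at most $R=2(s+1)$ experts. So there are such a label, which we renumber as $k$, and $u_0\in[0,1]$ with $\mathbb E\Delta(X^{k,u_0})\to0$. Put $b=e^{\beta u_0}$ and $Z(x)=\sum_{j<k}e^{\beta z_j}$.

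Take the slopes of the experts labelled $k$ and set their $k$th coordinates to zero. Let $P$ be the orthogonal projection onto the span of these vectors, so $P$ has rank at most $R$. With $\xi$ an independent copy of $X$, set
$$
X'=X^{k,u_0}-PX+P\xi .
$$
Then $X'$ has the law of $X^{k,u_0}$. By (8), the weight $p_k(X')=b/(2(b+Z(X')))$ is bounded away from zero in probability. In particular, label $k$ has at least one expert, and
$$
A_\xi(X):=\frac b{\omega_l}\,\frac{\Gamma_{k+l}(X')}{\Gamma_k(X')}=b+Z(X')+o_P(1).
$$
Given $\xi$, the logits with label $k$, evaluated at $X'$, do not depend on $X$. Hence $A_\xi$ is an exponential sum with $m$ terms.

The set $T=\{j<k:\|Pe_j\|>k^{-1/4}\}$ has at most $R\sqrt k$ elements. By (8), it contributes $o_P(1)$ to both $Z(X)$ and $Z(X')$. Uniformly over the other $j<k$,
$$
t|X_j'-X_j|\le tk^{-1/4}\|P(\xi-X)\|=o_P(1).
$$
Therefore $Z(X')=Z(X)+o_P(1)$. By Fubini's theorem we can fix a value of $\xi$ for each $k$ so that
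$$
A(X)=\sum_{i=1}^m\exp(v_i^\top X+c_i)=b+Z(X)+o_P(1), \tag{10}
$$
with deterministic $v_i$ and $c_i$.

**Stage 3: Almost every coordinate has its own term.** Apply (9) to (10), with $J$ uniform on $[k-1]$. This gives
$$
A(X^{J,U})=b_J+e^{\beta U}+o_P(1),\qquad b_J=b+\sum_{j<k,\ j\ne J}e^{\beta z_j(X)}=O_P(1).
$$
Given $(X,J)$, the function $u\mapsto A(X^{J,u})$ is the Laplace transform of the measure that puts mass $\exp(v_i^\top X^{J,0}+c_i)$ at $v_{iJ}/t$ for each $i$. Define
$$
A_j(x)=\sum_{i:\,v_{ij}>\beta't}\exp(v_i^\top x^{j,0}+c_i).
$$
Lemma 3, applied conditionally on $(X,J)$, shows that $A_J(X)\to1$ in probability.

Each $A_j$ is an exponential sum with at most $m\le k$ terms and slopes $v_i-v_{ij}e_j$. By Lemma 2, for all but $o(k)$ indices $j$ there is an $i$ with
$$
v_{ij}>\beta't\qquad\text{and}\qquad\|v_i-v_{ij}e_j\|<\beta't.
$$
No $i$ can satisfy both conditions for two different indices $j$. Hence $m\ge k-o(k)$, a contradiction. $\square$

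### B.3 Proof of Theorem 3

**Proof of the upper bound.** The variables $\sigma(\beta tX_j)$ are independent and bounded, with mean $1/2$. Their sum therefore differs from $k/2$ by $O(\sqrt k)$ in $L^2$. Keep the true routed logits, and give label $k+l$ exactly $\lceil\omega_lk/2\rceil$ experts with constant logit $k$. This uses at most $3k/2+s$ experts, and $\mathbb E\Delta\to0$.

**Proof of the lower bound.** Consider labelled routers with $N\le3k/2$ and $\mathbb E\Delta\to0$ along a sequence $k\to\infty$. It suffices to show that $N\ge3k/2-o(k)$.

By (1), only $o(k)$ routed labels have no expert. Since $N\le3k/2$, at least $k/2-o(k)$ of them have exactly one. The concentration above and $\beta t\to\infty$ also give
$$
\sum_{j\le k}\mathbb E\big|k\Gamma_j(X)-\mathbf 1\{X_j>0\}\big|=o(k).
$$
We can therefore choose labels $j\ne j'$, each with a single expert, whose logits $\ell,\ell'$ satisfy
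$$
\frac{k\,\sigma(\ell)}{\Sigma}=\mathbf 1\{X_j>0\}+o_P(1),\qquad
\frac{k\,\sigma(\ell')}{\Sigma}=\mathbf 1\{X_{j'}>0\}+o_P(1), \tag{11}
$$
where $\Sigma=\sum_i\sigma(\ell_i(X))$.

On the event $\{X_j>0>X_{j'}\}$, (11) gives $\sigma(\ell)/\sigma(\ell')\to\infty$ in probability. Since $\log\sigma$ is increasing and 1-Lipschitz, $\ell-\ell'\to\infty$ there. The variable $\ell-\ell'$ is Gaussian, so the sum of its absolute mean and its standard deviation diverges. It follows that $|\ell-\ell'|\to\infty$ in probability on the whole space.

On the event $\{X_j>0,X_{j'}>0\}$, (11) gives $\sigma(\ell)/\sigma(\ell')\to1$. The ratio $\sigma(u+1)/\sigma(u)$ stays away from one when $u$ is bounded above. Hence $\min(\ell,\ell')\to\infty$ on this event, and (11) yields $\Sigma/k\to1$ there.

Choose inputs at which both $\Sigma/k\to1$ and $\Delta\to0$. At these inputs, the scores of the experts with shared labels sum to $(1/2+o(1))k$. Each score is less than one, so there are at least $k/2-o(k)$ such experts. Adding the $k-o(k)$ experts required by (1) completes the proof. $\square$

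## C Proof of Auxiliary Results

### C.1 Proof of Proposition 1

Given a labelled router, let expert $i$ use the parameters of true expert $a(i)$. Then $V(f(\cdot|x),f_*(\cdot|x))\le\Delta(x)$, which proves one inequality.

For the other, fix distinct true mean functions $m_1,\dots,m_{k+s}$, and let all true variances equal $\tau_n\to0$. Choose vanilla models $f_n$ within $1/n$ of the infimum in Definition 1. Along a subsequence, the number of experts is constant and each $\eta_i^n$ converges to some $\eta_i$. Give expert $i$ the label $a$ if $h(\cdot,\eta_i)=m_a$, and an arbitrary label if there is no such $a$.

By analyticity, for almost every $x$ the distinct functions among the $m_a$ and the $h(\cdot,\eta_i)$ take distinct values. Fix such an $x$. The intervals $I_a=[m_a(x)-\tau_n^{1/4},m_a(x)+\tau_n^{1/4}]$ are eventually disjoint, and the true mass of $I_a$ is at least $p_a(x)-o(1)$.

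A Gaussian density of any variance is at most $1/r$ at distance $r$ from its mean. So the fitted mass of $I_a$ is at most $\Gamma_a^n(x)+o(1)$. Testing on the union of the $I_a$ with $p_a(x)>\Gamma_a^n(x)$ gives $V\ge\Delta_n(x)-o(1)$. By dominated convergence, $\mathbb E(\Delta_n-V)_+\to0$, and the claim follows. $\square$

### C.2 Proof of Proposition 2

By (F3), the $K$ selected true scores tend to one in probability. Each selected true weight therefore tends to $1/(2K)$.

Give label $k+l$ the constant logit $\sigma^{-1}(\omega_l/2)$. Give label $j\in[k]$ the logit
$$
\sigma^{-1}\Big(\frac1{2K}\Big)+\frac{x_j-2t}{t^2}.
$$
With probability tending to one, $\max_{j\le k}|X_j|<2t$. On that event, the hypothesis $\omega_l\ge1/K$ places every shared logit above every routed logit. The active labels are then the shared ones together with $S(X)$. Their scores are $\omega_l/2$ and $1/(2K)+O(1/t)$, respectively. Hence $\mathbb E\Delta\to0$. $\square$

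### C.3 Proof of Lemma 2

If the lemma fails, there are such sums with $A(X)\to1$ in probability along a sequence $k\to\infty$. Write $v_i=r_it\hat v_i$, with $\|\hat v_i\|=1$ and $r_i\ge\beta'$. Let $\xi$ be an independent copy of $X$, and put
$$
X_\pm=\sqrt{1-t^{-2}}\,X\pm\xi/t.
$$
Both vectors are standard Gaussian, so $A(X_\pm)\to1$ in probability.

Fix $\kappa\in(1,\beta')$. By (2) and a union bound, $\max_i\hat v_i^\top X\le t+1$ with probability tending to one. Also $(1-\sqrt{1-t^{-2}})\,t(t+1)\to1/2$. With probability tending to one, therefore,
$$
\frac{A(X_+)+A(X_-)}{2A(X)}\ge\sum_iw_i(X)\,e^{-\kappa r_i/2}\cosh(r_i\hat v_i^\top\xi), \tag{12}
$$
where the weights $w_i(X)=e^{v_i^\top X+c_i}/A(X)$ sum to one.

Let $\phi_M(r)=\mathbb E\min\{M,e^{-\kappa r/2}\cosh(r\xi_1)\}$. This function is continuous on the compact interval $[\beta',\infty]$, with $\phi_M(\infty)=M\,\mathbb P(|\xi_1|>\kappa/2)$. As $M\to\infty$, it increases pointwise to
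$$
e^{r(r-\kappa)/2}\ge e^{\beta'(\beta'-\kappa)/2}>1.
$$
By compactness, there are $M$ and $c>0$ such that $\phi_M\ge1+c$ on the whole interval.

Truncate each factor multiplying $w_i(X)$ in (12) at $M$. The resulting random variable lies in $[0,M]$. Its mean is at least $1+c$, because $\xi$ is independent of $X$. By (12), however, it is at most $1+o_P(1)$. This is a contradiction. $\square$

### C.4 Proof of Lemma 3

Suppose there are counterexamples $(\rho_n,b_n)$ with $\zeta'\to0$. Along a subsequence, $b_n\to b$, and the Laplace transforms converge to $b+e^{\beta u}$ almost everywhere on $(0,1)$. They are convex, so they converge everywhere on $(0,1)$.

Convergence of moment generating functions near zero implies weak convergence [19]. Applying this after normalization shows that $e^{\lambda/2}\rho_n(d\lambda)$ converges weakly to $b\,\delta_0+e^{\beta/2}\delta_\beta$. The function $e^{-\lambda/2}\mathbf 1\{\lambda>\beta'\}$ is bounded, and it is continuous at $0$ and at $\beta$. Integrating it gives $\rho_n((\beta',\infty))\to1$, a contradiction. $\square$

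## References

[1] H. Nguyen, T. T. Doan, Q. Pham, N. D. Q. Bui, N. Ho, and A. Rinaldo. On DeepSeekMoE: Statistical benefits of shared experts and normalized sigmoid gating. arXiv:2505.10860, 2025.

[2] D. Dai et al. DeepSeekMoE: Towards ultimate expert specialization in mixture-of-experts language models. *ACL*, 2024.

[3] DeepSeek-AI. DeepSeek-V3 technical report. arXiv:2412.19437, 2024.

[4] R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3, 1991.

[5] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

[6] H. Nguyen, P. Akbarian, F. Yan, and N. Ho. Statistical perspective of top-K sparse softmax gating mixture of experts. *ICLR*, 2024.

[7] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265, 2026.

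[8] S. He, B. Yang, J. Hu, Z. Gao, and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

[9] Y. Su, H. Tang, Z. Gong, and Y. Liu. Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204, 2026.

[10] E. Boix-Adserà and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.

[11] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

[12] G. Ben Arous, L. V. Bogachev, and S. A. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132, 2005.

[13] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[14] S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.

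[15] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

[17] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[18] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[19] J. H. Curtiss. A note on the theory of moment generating functions. *Annals of Mathematical Statistics*, 13, 1942.
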